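# Wait-Free Doubly-Linked Lists with Nearly Optimal Amortized and Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei gave a non-blocking doubly-linked list, accessed through cursors, whose updates take $O(\dot c)$ amortized steps, where $\dot c$ is the largest number of cursors active at once during the operation. We implement the same specification, deterministically and wait-free, from single-word Compare&Swap (CAS). An operation that completes without reporting an invalidated cursor takes $O(1)$ amortized steps. If it is a move, it takes $O(1)$ steps in the worst case. Every other operation takes $O(\log\dot c\,\log^*\dot c)$ amortized steps. No operation takes more than $O(\log m\,\log^* m)$ steps, where $m$ is the number of updates invoked before it ends. Moves never write to shared memory. These bounds count shared-memory accesses and assume words of $\Theta(\log m)$ bits.

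We also prove that, given sufficiently many processes, every deterministic linearizable implementation from reads, writes and CAS has executions that average $\Omega(\log\dot c)$ and $\Omega(\log m)$ steps per operation. Thus our overall amortized and worst-case bounds are optimal up to their $\log^*$ factors.

## 1 Introduction

A sequential doubly-linked list supports insertion, deletion and movement at a given position in constant time. In a concurrent list, neighbouring updates conflict, and the item that marks a process's position may be deleted by another process. Shafiei [19] specified a list that deals with this by means of *cursors*. A cursor whose item is deleted advances to the next item, and its next operation returns invalidCursor.

Call a cursor *active* from its creation to its destruction, and let $\dot c(op)$ be the largest number of cursors active at once during an operation $op$. Shafiei's implementation is linearizable [12] and non-blocking. Its amortized cost is $O(\dot c(op))$ per update and $O(1)$ per move. An individual operation, even a move, can run forever.

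The linear term has two causes. One update can make all competing updates retry, and one deletion can lengthen the path that every cursor must follow to find its item. We reduce both costs exponentially, and we also bound the cost of each individual operation.

We use the asynchronous shared-memory model with a finite number of processes, which the algorithm need not know. A *step* is a read, write or CAS of one shared word. A word holds a list value, a pointer or $\Theta(\log m)$ bits, where $m\ge2$ bounds the number of updates invoked. Infinite executions therefore need unbounded counters. As in [19], memory management is not counted. Logarithms are binary, and $\log$ and $\log^*$ are taken to be at least 1 inside asymptotic bounds.

**Theorem 1.** *Shafiei's list has a deterministic, linearizable, wait-free implementation in which only insertBefore and delete modify shared memory. It has the following step complexities, where $m$ bounds the number of updates invoked before the operation ends.*

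| Operation | Worst case | Amortized |
|---|---|---|
| insertBefore returning true | $O(\log^* m)$ | $O(1)$ |
| delete returning true | $O(\log m\log^* m)$ | $O(1)$ |
| get, move or insertBefore that returns invalidCursor or is unfinished | $O(\log m)$ | $O(\log \dot c(op))$ |
| delete that returns invalidCursor or is unfinished | $O(\log m\log^* m)$ | $O(\log\dot c(op)\log^*\dot c(op))$ |
| all other operations | $O(1)$ | $O(1)$ |

*The last column means that the number of steps in any finite execution is bounded by the sum of these terms. Shafiei's amortized bound, $O(\dot c(op))$ per update and $O(1)$ per other operation, holds as well.*

The logarithmic terms cannot be eliminated altogether.

**Theorem 2.** *For every integer $T\ge1$ there is a number $p_T$ with the following property. Every deterministic linearizable implementation of the list for at least $p_T$ processes, from reads, writes and CAS on words of any size, has an execution in which $N$ operations are invoked, $1\le N\le 23T(3^T+1)$, and at least $(T/23-1)N$ steps are taken.*

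In this execution at most $N=2^{O(T)}$ cursors are created and at most $N$ updates are invoked. In summary:

- The amortized cost of a successful update drops from $O(\dot c)$ to $O(1)$.
- A move that does not report an invalid cursor performs $O(1)$ reads in the worst case.
- The list is wait-free, and each operation takes $O(\log m\log^* m)$ steps.
- Every operation takes $O(\log\dot c\log^*\dot c)$ amortized steps. No deterministic implementation from these primitives achieves $o(\log\dot c)$ for all operations and all numbers of processes.

## 2 Related Work

Greenwald [11] and Attiya and Hillel [7] built doubly-linked lists from two-word CAS. Sundell and Tsigas [20] used single-word CAS. Shafiei [19] gave the first amortized analysis, and we know of no better published bound for her specification.

The closest later work is the version list of Ben-David et al. [9]. It is wait-free and removes nodes in constant amortized time. However, nodes are added at one end only, two processes may not try to remove the same node, and there are no cursors to relocate. They order conflicting removals using priorities in which any two equal values are separated by a smaller one. Our depth labels have the same property. Polylogarithmic bounds are also known for queues [18] and deques [4], which are accessed only at their ends.

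We break symmetry by the deterministic coin tossing of Cole and Vishkin [10], with early stopping in the manner of Miller and Pelc [17]. Attiya and Dagan [5] and Afek et al. [2] applied coin tossing to conflicts between shared-memory operations. We apply it to depth labels instead of identifiers, which makes its amortized cost constant. Refreshing a variable a fixed number of times instead of retrying comes from [1, 14]. Cooperative execution of an operation goes back to Barnes [8], among others. Cursors are recovered using union by size; see [16] for concurrent set union.

Our lower bound combines P. Jayanti's wake-up argument [13] with the erasure of invisible processes, as in [3, 6]. Wake-up alone gives no amortized bound, because it can be solved with linear total work [15]. S. Jayanti [15] obtained amortized bounds for queues and stacks from a generalized wake-up problem. Those bounds do not transfer directly, since a list operation that meets contention may simply return invalidCursor.

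## 3 The Sequential Specification

We restate the specification of [19]. The state is a sequence of items ending in a marker EOL, together with a set of cursors. Initially there is only EOL and there are no cursors. A cursor $c$ is used only by its creator. It has a position $c.item$ and two bits, $c.invDel$ and $c.invIns$. Every operation on $c$ leaves both bits false.

The operations createCursor and resetCursor put a cursor on the first item, and destroyCursor discards it. Any other operation on $c$ returns invalidCursor if $c.invDel$ is true, and insertBefore also does so if $c.invIns$ is true. Otherwise the operations act as follows, where $x=c.item$.

- get($c$) returns the value of $x$.
- moveLeft($c$) and moveRight($c$) move $c$ to the adjacent item and return true, or return false if there is no such item.
- insertBefore($c,v$) adds an item with value $v$ immediately before $x$, sets $invIns$ in the other cursors at $x$, and returns true.
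- delete($c$) returns false if $x$ is EOL. Otherwise it removes $x$, moves all cursors at $x$ to the next item, sets $invDel$ in those other than $c$, and returns true.

The last two operations are the *updates*.

## 4 The Wait-free Implementation

Each item is a Node, and consecutive Nodes are separated by an Edge. A Node passes through a sequence of Versions. An Edge points to an immutable Record that names a Version of each neighbouring Node. Every update takes effect at a CAS on one Edge, so a reader never has to skip over deleted items to find a neighbour.

A Node that is to be deleted asks to be *joined* to one of its neighbours. Joined Versions form chains, which a deterministic rule cuts into short *blocks*. All members of a block except one, the *survivor*, are deleted. Those to its left are deleted by a CAS on the block's left boundary Edge, called the *left swing*. Those to its right are then deleted by the *right swing*. Both boundary Edges stay in the list, so adjacent blocks do not wait for each other. When all members want to be deleted, one of least *rank* survives and its rank increases. This limits how often a Node can be passed over.

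The objects are listed below. Starred fields are mutable, and their initial values are in parentheses. The sides are L and R, and opp($s$) is the side opposite to $s$.

```
Node:    val, *cur (its first Version), *del (false), *top (itself)
Stamp:   node, *req (null)
Version: node, stamp, newest, edge[L], edge[R], rank, origin,
         *frozen (false), *link[L], *link[R], *fate (all null), *task (start)
Edge:    depth, *rec
Record:  end[L], end[R], mate[L], mate[R], group, res
Plan:    first, last, surv, rank, edge[L], edge[R], group[L], group[R],
         *result[L], *result[R] (null)
Result:  plan, side, succ, to, merged, time
```

A Node receives a new Stamp whenever an item is inserted before it. A cursor is a local pointer to a Stamp, and an insertion is announced in that Stamp's *req* field.

In a Record, mate[$s$] is *open*, *none*, or the Version to which end[$s$] was joined. A group is a triple ⟨anchor, size, home⟩ describing the Nodes whose cursors now belong at the Node *home*. The operation $g\oplus g'$ adds the sizes and keeps the anchor and home of a largest operand. An empty group is neutral for $\oplus$. Tuples are stored as pointers to immutable objects. There is also one shared counter, *clock*.

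Initially there are Nodes *head* and EOL, each with one Version of rank 0 and null origin. They lie between three Edges of depths 0, 2, 1. The outer ends of the outer Edges are Versions of dummy Nodes, which are never frozen or deleted. In each Record the mates are open, *res* is null, and the group is $\langle y,1,y\rangle$ for the Node $y$ at its right end.

A Version *requests* the deeper of its two Edges when its Node's *del* bit is true. By Lemma 6, the two depths always differ.

**Detailed Description of the Algorithms.** In the code, $x$ is the value of c.node when the operation is invoked. The operation destroyCursor does nothing.

```
createCursor(), resetCursor(c):
  ⟨-,H⟩ ← look(head,R);  c ← H.edge[R].rec.end[R].stamp

get(c):
  ⟨w,X⟩ ← look(x,L)
  if w ≠ null then return recover(c,w)
  c ← X.stamp;  return x.val

moveRight(c):
  if x = EOL then { get(c); return false }
  ⟨w,X⟩ ← look(x,R);  r ← X.edge[R].rec
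  if w ≠ null or r.end[L].node ≠ x then return get(c)
  c ← r.end[R].stamp;  return true

moveLeft(c):
  ⟨-,X⟩ ← look(x,L);  W ← X.edge[L].rec.end[L]
  ⟨-,W'⟩ ← follow(W,L);  ⟨w,X'⟩ ← look(x,L)
  if w ≠ null then return recover(c,w)
  if X'.stamp ≠ X.stamp then { c ← X'.newest; return true }
  if W.node = head then { c ← X.stamp; return false }
  c ← W'.stamp;  return true

insertBefore(c,v):
  σ ← new Stamp of x;  mine ← CAS(c.req, null, ⟨v,σ⟩)
  loop
    ⟨w,X⟩ ← look(x,L)
    if mine and X.stamp ≠ c then { c ← σ; return true }
    if w ≠ null or X.stamp ≠ c then { get(c); return invalidCursor }
    help(x)

delete(c):
  if x = EOL then { get(c); return false }
  mine ← CAS(x.del, false, true)
  loop
    ⟨w,-⟩ ← look(x,L)
    if w ≠ null and mine then { c ← w.to; return true }
    if w ≠ null then return recover(c,w)
    help(x)

look(x,s):  return follow(x.cur,s)

follow(X,s):
  if X.fate = null then return ⟨null,X⟩
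  ⟨P,role⟩ ← X.fate;  u ← (s if role = stay, otherwise role)
  w ← P.edge[u].rec.res
  if w = null or w.plan ≠ P then w ← P.result[u]
  if role = stay and w ≠ null then return ⟨null,w.succ⟩
  return ⟨w,X⟩

recover(c,w):
  T ← clock
  loop
    a ← w.merged.anchor;  ⟨w,Y⟩ ← look(a.top,L)
    if w ≠ null and w.merged.anchor = a then
      { ⟨-,Y⟩ ← look(w.to.node,L); exit loop }
    if w = null or w.time > T then exit loop
  c ← Y.stamp;  return invalidCursor
```

The remaining routines are run only by updates.

```
help(x):
  X ← x.cur
  if not x.del then X.frozen ← true
  if X.frozen or a link of X is non-null then { work(X); return }
  s ← side of X's deeper Edge;  e ← X.edge[s]
  refresh(e);  r ← e.rec;  publish(r)
  if r.end[opp(s)] = X and r.mate[opp(s)] = open and r.mate[s] ≠ open
    then work(r.end[s])

work(V):
  q ← V.task;  if q = done then return
  run one stage of V's task from state q, giving a new state q'
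  CAS(V.task, q, q')

refresh(e):
  r ← e.rec;  publish(r);  A ← r.end[L];  B ← r.end[R]
  r' ← new copy of r with res = null
  if B.fate = ⟨P,-⟩ and P.first = B then build(r',P,L)       // left swing
  else if A.fate = ⟨P,-⟩ and P.last = A and P.result[L] ≠ null
    then build(r',P,R)                                       // right swing
  else if both mates of r are open and A or B requests e
    then { r'.mate[L] ← B; r'.mate[R] ← A }                  // join
  else if r.mate[s] = open and r.end[s].frozen for some s
    then r'.mate[s] ← none for every such s
  else return
  CAS(e.rec, r, r')

publish(r):
  for each s with r.mate[s] ≠ open: r.end[s].link[opp(s)] ← r.mate[s]
  w ← r.res;  if w = null then return
  CAS(w.merged.anchor.top, w.merged.home, w.to.node)
  w.plan.result[w.side] ← w

build(r',P,s):
  t ← clock;  CAS(clock, t, t+1);  g ← r'.group ⊕ P.group[s]
  if s = R then { X' ← P.result[L].succ; to ← r'.end[R].stamp }
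  else
    X' ← new Version with the node, stamp and newest of P.surv,
         the edges and rank of P, and origin P
    to ← P.surv.stamp
  r'.end[opp(s)] ← X';  r'.mate[opp(s)] ← open
  r'.group ← ⟨g.anchor, g.size, to.node⟩
  if s = L and to.req = ⟨v,σ⟩ then                           // insertion
    z ← new Node with value v, whose first Version Z has
        a new Stamp, rank 0 and origin P
    f ← new Edge of depth 1 + max(P.edge[L].depth, P.edge[R].depth), whose
        Record has ends Z and X', open mates, group r'.group and null res
    Z.edge[L] ← P.edge[L];  Z.edge[R] ← f;  X'.edge[L] ← f
    X'.stamp ← σ;  X'.newest ← Z.stamp
    r'.end[R] ← Z;  r'.group ← ⟨z,1,z⟩
  r'.res ← new Result(P, s, X', to, g, t)

sync(e):      call refresh(e) four times

complete(P):  if P = null then return
              sync(P.edge[L]);  sync(P.edge[R])
              CAS(P.surv.node.cur, P.surv, P.result[L].succ)

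visit(U):     complete(U.origin);  U.frozen ← true
              sync(U.edge[L]);  sync(U.edge[R])
```

**Chains and Blocks.** Two Versions joined by a refresh form a *joint*. A *chain* is a maximal sequence of Versions connected by joints, and a link equal to *none* marks its end. Chains are explored lazily, since visiting a Version fixes both of its links.

For distinct integers $a,b\ge0$, let $h=\lfloor\log|a-b|\rfloor$ and define
$$\varphi(a,b)=3h+(\lfloor a/2^h\rfloor \bmod 3).$$
Encode $a$ by $\lfloor\log(a+1)\rfloor$ zeros followed by $a+1$ in binary. This is Elias's prefix-free code. Define $\psi(a,b)=2j+\beta$, where $j\ge0$ is the first position at which the codes of $a$ and $b$ differ and $\beta$ is the bit of $a$'s code there.

For a Version $U$, let $d_0,d_1,\ldots$ be the depths of the right Edges of $U$ and of the Versions that follow it in its chain. Past the end of the chain, put $d_{i+1}=d_i+1$. Define
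$$b^0_i=\varphi(d_i,d_{i+1}),\qquad b^{k+1}_i=\psi(b^k_i,b^k_{i+1}).$$
The *level* of $U$ is the least $\ell$ with $b^\ell_0\le20$, and its *colour* is $21\ell+b^\ell_0$. Computing the colour requires only $d_0,\ldots,d_{\ell+1}$.

A joint $(U,V)$ is a *cut* if all of the following hold:

- the chain has a Version $U^-$ immediately before $U$;
- the chain has a Version after $V$;
- the colour of $U$ exceeds the colours of $U^-$ and $V$.

The cuts divide a chain into *blocks*. Two consecutive joints cannot both be cuts, and the first and last joints of a chain are not cuts. Hence a block has a single member only when its whole chain does. The Edges of the joints within a block are its *inner* Edges.

**Tasks.** The task of a Version $V$ is the following program.

1. Visit $V$. Examine the joints to its left until a cut or the end of the chain is found, and do the same to its right. Visit every Version before using its links. This determines the block $X_1,\ldots,X_k$ containing $V$.
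2. Create a Plan $P$ with first member $X_1$, last member $X_k$, and Edges $X_1$.edge[L] and $X_k$.edge[R]. If $k=1$, or if some member's *del* bit is false, that member is the survivor and $P$.rank is its rank. Otherwise the survivor is a member of least rank, and $P$.rank is one more than its rank. Let $P$.group[$s$] be the $\oplus$-sum of the groups in the inner Edges on side $s$ of the survivor.
3. A member's *role* is *stay* if it is the survivor, and otherwise the side of the survivor on which it lies. Perform CAS($X_k$.fate, null, ⟨$P$, role⟩), and replace $P$ by the Plan now in $X_k$.fate. For this Plan, write ⟨$P$, role⟩ into the fates of the other members, from right to left.
4. Call complete($P$).

Each of the $k-1$ inner Edges was requested by a different member. So at most one member has a false *del* bit, and every member other than the survivor has a true one.

The program is divided into *stages* of $O(1)$ steps, with $O(1)$ stages per Version visited. Its state between stages is stored in a new immutable object. The state consists of $O(1)$ pointers and counters, together with the values $b^0_i$ for the visited part of the chain. Lemma 14 shows that this occupies $O(1)$ words. Thus every call to help takes $O(1)$ steps.

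## 5 Correctness Proof

We ignore objects built for a CAS that fails. A Plan is *adopted* when it is first stored in a fate. A Version $V$ is *attached on side $s$* while $V$.edge[$s$].rec.end[opp($s$)] equals $V$. We identify a swing with its Result.

Several processes may run the same stage of a task. However, a stage relies on earlier stages only through facts that remain true, such as that a call has returned or that a link has a certain value. We may therefore reason as though one process had run all the stages leading to a given state.

### Part 1: Plans and Swings

**Observation 3.** *No Record is installed twice, and every Record is published before it is replaced. If the final CAS of a refresh succeeds, the Record it read stayed current until that CAS. If it fails, that Record has already been replaced.*

Lemma 4, Invariant 5 and Lemma 6 are proved together by induction on the length of the execution.

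**Lemma 4.**

1. *A Version becomes attached on each side at most once. Its mate there is initially open and changes at most once. The new mate is the only value ever written to its link on that side.*
2. *No Version belongs to two adopted Plans. When a Plan is adopted, each member is the cur value of its Node, is attached on both sides, and has both links set.*
3. *An adopted Plan has at most one left swing, which occurs after all its fates are set. It has at most one right swing, which occurs after the left swing. The Record of an inner Edge never changes after the join.*
4. *When complete($P$) returns for $P\ne$ null, both swings of $P$ have occurred and been published, and the cur field has moved past $P$.surv.*
5. *When visit($U$) returns, $U$ has been the cur value of its Node and both its links are set.*

*Proof.* Statement 1: A Version is attached only initially or by a swing of its origin, and each such swing occurs once. A refresh alters a mate only if the mate is open or the corresponding end is being replaced.

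Statement 2: Blocks are determined by links, which never change once set. So tasks compute equal or disjoint blocks, and the CAS on the last member's fate selects one Plan per block. Every member has been visited. A member can be detached, or cease to be *cur*, only through its own Plan.

Statement 3: The fate of the first member is set last, and the right swing waits for result[L]. The two swings detach the first and last members on the respective sides, so neither can be repeated. No branch of refresh applies to an inner Edge after the join.

Statements 4 and 5: Consider a call to sync($e$) with one of two goals. Either the test for a particular swing at $e$ holds when the call starts, and the goal is that swing. Or a frozen Version is attached to $e$, and the goal is that its mate cease to be open.

Until the goal is reached, each refresh in the call attempts a CAS, so the Record changes during that refresh. Every change after the first is computed from reads made after the call began. Such a change reaches the goal unless it is a swing replacing the other end of $e$. That swing leaves there a Version with an open mate, which has no fate by Statement 2. So the next change reaches the goal. Three refreshes therefore suffice, and the fourth ensures publication. Publication is also ensured if the goal was reached before the call.

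The routine complete($P$) is called only after the fate of $P$.first is set. Its two calls to sync thus ensure the two swings in turn, and its CAS advances *cur* unless this has already been done. In visit($U$), completing the origin ensures that $U$ has been *cur* and has been attached on both sides. The two calls to sync then set its links. ∎

The $s$-swing of a Plan *removes* the Nodes of the members with role $s$, and the inner Edges on side $s$ of the survivor. Nodes and Edges that have not been removed are *live*. Let $X_0,X_1,\ldots$ be the Versions of a live Node $x$. Write $x^s$ for the last $X_i$ such that $i=0$ or the $s$-swing of $X_i$.origin has occurred.

**Invariant 5.** *The live Nodes and Edges alternate in a single sequence. The live Edge on side $s$ of a non-dummy Node $x$ is $x^s$.edge[$s$], and $x^s$ is attached to it.*

*Proof.* When $P$ is adopted, each member is *cur*, so it equals both $x^L$ and $x^R$ for its Node $x$. The members' Nodes are therefore consecutive, and are separated by the inner Edges.

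The left swing replaces the part between $P$.edge[L] and the survivor's Node either by nothing, or by the new Node $z$ and new Edge $f$. The right swing replaces the part between the survivor's Node and $P$.edge[R] by nothing. In each case build attaches the required Versions. Until $P$ swings at one of its boundary Edges, that Edge cannot be inner for another Plan, and other Plans replace only its outer end. ∎

The *stamp of $x$* is $x^L$.stamp. It changes exactly when a Node is inserted before $x$, and it never returns to an earlier value.

Define a sequence $\Sigma$ of Edges as follows. It starts with the three initial Edges. At each left swing, delete all inner Edges of the Plan, and then insert $f$ between the boundary Edges if $f$ is created. By induction, the Versions that do not belong to a Plan whose left swing has occurred correspond exactly to the consecutive pairs in $\Sigma$.

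**Lemma 6.** *Any two Edges of equal depth in $\Sigma$ are separated by an Edge of smaller depth. Hence the two Edges of a Version have different depths.*

*Proof.* Take an inner Edge of least depth in a block. The member that requested it has a strictly shallower other Edge, which must be a boundary Edge. So one boundary Edge is shallower than all inner Edges.

Suppose two remaining Edges of equal depth were separated by a shallower inner Edge. Both boundary Edges lie in the closed interval between those two Edges, and one boundary Edge is shallower still, so it separates them. Finally, $f$ is deeper than both its neighbours, so inserting it preserves the property. ∎

### Part 2: Locating Nodes and Cursors

**Lemma 7.** *If look($x,s$) returns ⟨null, $X$⟩, then at some time during the call $x$ is live and $x^s=X$. If it returns $\langle w,X\rangle$ with $w\neq$ null, then the swing $w$ has removed $x$, and $X$.stamp was the stamp of $x$ just before $w$.*

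*Proof.* The routine follow finds the Result of the relevant swing only if that swing has occurred. It does find it if the swing preceded the call, because the swing's Record is either current when it is read or already published.

Let $V$ be the Version read from $x$.cur. If ⟨null, $V$⟩ is returned, the claim holds at that read. If the successor of $V$ is returned, the claim holds at the later of that read and the $s$-swing. Indeed, $x$.cur is still $V$ then, so the successor belongs to no adopted Plan. In the remaining case $V$ has role L or R. It is then the last Version of $x$, and $w$ is the swing that removes $x$. ∎

Define home($u$) to be $u$ while the Node $u$ is live. When a swing $w$ removes home($u$), the home becomes $w$.to.node. Nodes with the same home form a *class*.

By induction, the group in the live Edge to the left of $y$ is $\langle a,n,y\rangle$, where $n$ is the size of $y$'s class and the *anchor* $a$ is a member of that class. This is because a swing combines exactly the groups of the classes that it merges. We regard all the corresponding $\oplus$ operations as happening at the swing. An anchor discarded by $\oplus$ *loses*, and is never an anchor again.

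For an anchor $a$, let $h_0=a,h_1,\ldots$ be the successive homes of its class before it loses.

**Lemma 8.** *The field $a$.top runs through $h_0,h_1,\ldots$ in order. For $i\ge1$, it reaches $h_i$ after $h_i$ becomes the home and before $h_i$ is removed.*

*Proof.* Let $w$ be the swing that moves the home from $h_{i-1}$ to $h_i$. Only publications of such swings change $a$.top. By induction $a$.top equals $h_{i-1}$ when $w$ occurs. It suffices to show that $w$ is published before $h_i$ is removed.

If $w$ is a left swing, then $w$.succ is visited before another Plan involving $h_i$ is adopted. That visit completes $w$.plan.

Suppose $w$ is a right swing at $e$. Let $Y$ be the right end of its Record, which is a Version of $h_i$. The left swing of $Y$'s Plan occurs no later than the removal of $h_i$. If $Y$ is the first member of that Plan, this swing changes $e$ after $w$. Otherwise $e$ is inner for that Plan, and so has changed after $w$, since $w$ left a mate open. In both cases $w$ has been published, by Observation 3. ∎

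**Lemma 9.** *Suppose recover is called with the swing that removed $x$. It sets $c$ to the stamp that home($x$) has at some time during the call. Every iteration except the last finds a later swing that removes home($x$), and that iteration's anchor has lost by the end of this swing.*

*Proof.* We maintain that, at the start of an iteration, $w$ is a swing that removed the home of $x$. Just after $w$, the Node $x$ is therefore in the class of $a$, with some home $h_i$. Suppose the iteration reads $h_j$ from $a$.top at time $t$. By Lemma 8, $j\ge i-1$, and $h_{j+1}$, if it exists, is not removed before $t$. Let $w'$ be the first component returned by the look at $h_j$.

Suppose $w'$ has anchor $a$. Then $w'$.to.node is $h_{j+1}$. This Node is the home of $x$ from the later of $w$ and $w'$ until its removal. The second look returns its stamp either at a time during that look, or just before its removal, which is after $t$.

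Otherwise $j\ge i$, since $h_{i-1}$, if it exists, was removed by a swing with anchor $a$. So $h_j$ is the home of $x$ from some time before $t$ until its removal. If $w'$ is null, Lemma 7 gives the claim. If $w'$.time $>T$, then $w'$ occurred after recover read the clock, and we use the time just before $w'$. In the remaining case $w'$ removes the home of $x$ and has an anchor other than $a$. So $a$ has lost, and the invariant is maintained. ∎

### Part 3: Linearizability

**Lemma 10.** *The implementation is linearizable.*

*Proof.* The abstract list consists of the live Nodes after *head*, up to and including EOL. We show that each operation gives the specified response and leaves in $c$ the stamp that its new item has at its linearization point. Suppose this is a Stamp $\sigma$ of $x$. Then, until the next operation on $c$ is linearized:

- the abstract cursor is at home($x$);
- its $invDel$ bit is true exactly when $x$ has been removed;
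- while $x$ is live, its $invIns$ bit is true exactly when the stamp of $x$ differs from $\sigma$.

*Successful updates.* At a swing, linearize the deletions of the removed Nodes from right to left, followed by the insertion, if there is one. Each is attributed to the operation whose CAS set the *del* bit or the *req* field. That operation is pending, because its loop cannot end earlier. Its cursor is valid for it, and it returns true if it finishes. Conversely, an update returns true only if it is linearized in this way. The chosen order sends each deleter's cursor directly to $w$.to.node, whose stamp at that point is $w$.to. The inserter keeps the new stamp.

*Gets and invalid responses.* A get is linearized at the time given by Lemma 7 or, if it calls recover, by Lemma 9. In the latter case $x$ has already been removed, so invalidCursor is correct. Any other operation that calls get or recover is linearized at the point of that call. For insertBefore, the Node $x$ has been removed or its stamp has changed before that point.

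*Right moves.* Let $e$ be the Edge obtained from a look that finds $x$ live. At some time during that look, $e$ is the live Edge to the right of $x$. It remains so while both are live. The Record $r$ was the Record of the live Edge $e$ either when it was read, or just before $e$ was removed. Both times are within the operation. If the left end of $r$ is a Version of $x$, linearize at that time, using Invariant 5. Otherwise $x$ has been removed, and get reports this. The same argument, applied to *head*, handles createCursor and resetCursor.

*Left moves.* Suppose both looks find $x$ live, at times $t_0$ and $t_2$. If the stamps differ, an insertion before $x$ occurred between these times. Linearize just after the last such insertion. The predecessor of $x$ then has the stamp $X'$.newest.

Suppose the stamps agree. During $[t_0,t_2]$, the Edge $e=X$.edge[L] is to the left of $x$ for as long as $e$ is live. Let $t_1$ be the time its Record is read, and let $y=W$.node. There are three cases.

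- The Edge $e$ was removed before $t_1$. Since $x$ survived, $W$ has role L and $W'=W$. Linearize just before that removal, when $y^L=W$.
- The Edge $e$ is live at $t_1$ and $W'=W$. Then $y^R=W$ at $t_1$, and $W$ has no successor yet, so $y^L=W$. Linearize at $t_1$.
- The Edge $e$ is live at $t_1$ and $W'$ is the successor of $W$. Linearize at the later of $t_1$ and the left swing that created $W'$. The corresponding right swing has not occurred by then, so $y^R=W$ and $y^L=W'$.

In each case, at the chosen time $y$ immediately precedes $x$ and has the stamp $W'$.stamp. ∎

## 6 Amortized and Worst-Case Analysis

Fix a finite execution with at most $m$ updates, and let $p$ be the number of processes. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$. A *round* of an update on $x$ consists of its calls to help that read the same Version from $x$.cur. We first bound the number of rounds and then their cost.

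**Lemma 11.**

1. *An insertBefore has at most three rounds. A delete on $x$ has at most $\rho+2$ rounds, where $\rho$ is the final rank of $x$.*
2. *At most $m/2^{\rho-1}$ Nodes reach rank $\rho\ge1$. The final ranks sum to at most $m$, and every rank is less than $p$.*
3. *There are $O(m)$ Versions.*

*Proof.* Statement 1: Let $X^0$ be $x$.cur when the update performs its initial CAS, and let $X^1,X^2,\ldots$ be the later Versions of $x$.

For an insertBefore, the Plan of $X^1$ is adopted after $c$.req is set. So $X^2$, if it exists, does not have the Stamp $c$. The loop ends after any call to help that reads $X^2$ or a later Version.

For a delete, note that a Version without a joint can first be frozen only by the second line of help. That line never freezes $X^i$ for $i\ge1$. So the block of such an $X^i$ has at least two members. If $X^i$ survives, its rank therefore increases.

Statement 2: Regard ranks as changing when Plans are adopted. A Plan that raises a rank from $\rho$ gives role L or R to a Node of rank at least $\rho$. Each Node receives such a role at most once.

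Let $N_\rho$ count the Nodes whose *del* bit is set and whose final rank is at least $\rho$, and let $S_\rho=\sum_{j\ge\rho}N_j$. There are $S_{\rho+1}$ increases from ranks at least $\rho$, so
$$S_{\rho+1}\le N_\rho=S_\rho-S_{\rho+1}.$$
Thus $S_1\le m$ and $S_{\rho+1}\le S_\rho/2$, which gives the first two claims.

Call a Node *waiting* from the time its *del* bit is set until a Plan giving it role L or R is adopted. At most $p$ Nodes wait at once. Just after an increase from $\rho$, fewer waiting Nodes have rank at least $\rho+1$ than had rank at least $\rho$ before it. By induction, at most $p-\rho$ waiting Nodes have rank at least $\rho$, for each $\rho\le p$.

Statement 3: At most $m$ Plans have two or more members. The member of any other Plan was frozen in a round of an insertBefore, so there are at most $3m$ such Plans. Each Plan creates at most two Versions. ∎

A joint $(U,V)$ is *$g$-steep* if the depth of its Edge differs by at least $g$ from the depths of both $U$.edge[L] and $V$.edge[R]. We show that steep joints are rare, and that a task can be long only near steep joints.

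**Lemma 12.** *All depths are at most $m+2$. For $g\geq1$, the Plans whose left swings have occurred have $O(m/g)$ $g$-steep joints within their blocks, in total.*

*Proof.* Each insertion raises the maximum depth by at most one.

Let $\Phi_g$ be the sum of $\min(|d-d'|,g)$ over the depths $d,d'$ of consecutive Edges in $\Sigma$. Initially $\Phi_g\le3$. Inserting $f$ adds at most 2, and deleting an Edge adds nothing, by the triangle inequality.

At a left swing, choose at least half of the block's $g$-steep joints so that no two are consecutive, and delete their Edges first. Each such deletion replaces two terms equal to $g$ by one term that is at most $g$. As $\Phi_g\ge0$, the total number of these joints is at most $2(2m+3)/g$. ∎

**Lemma 13.** *Levels are finite, and consecutive Versions in a chain have different colours. If the level of $U$ exceeds $t\ge2$, then the second and third joints to the right of $U$ exist and are $\mathrm{tow}(t)$-steep.*

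*Proof.* Suppose $\varphi(a,b)$ and $\varphi(b,c)$ use the same $h$. The integers $\lfloor a/2^h\rfloor$ and $\lfloor b/2^h\rfloor$ differ by 1 or 2, so the two values of $\varphi$ differ. They also differ if they use different $h$. Next, $\psi(a,b)=\psi(b,c)$ would make the codes of $a$ and $b$ agree at their first point of difference. With Lemma 6, it follows that $b^k_i\ne b^k_{i+1}$ for all $k$ and $i$. Consecutive Versions therefore differ in level or in the value reached at that level.

The code lengths give
$$\psi(a,b)\le4\log(\min(a,b)+1)+1.$$
This is less than $a$ when $a\ge21$, so levels are finite. It also shows that, for $y\ge1$, the inequality $\psi(a,b)\ge4y+17$ implies
$$\min(a,b)\ge2^{y+4}-1\ge4\cdot2^y+17.$$

If the level exceeds $t$, then $b^t_0\ge21$. Applying the implication $t$ times gives $b^0_i\ge4\,\mathrm{tow}(t)+17$ for $0\le i\le t$. Since $\varphi(a,b)\le3\log|a-b|+2$, we obtain $|d_i-d_{i+1}|\ge\mathrm{tow}(t)>1$ for $i=0,1,2$. In particular, none of $d_0,\ldots,d_3$ lies past the end of the chain. ∎

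**Lemma 14.** *There is a constant $C$ such that, for every $t\ge2$, a task of $V$ that runs for more than $Ct$ stages has two consecutive $\mathrm{tow}(t)$-steep joints within distance $Ct$ of $V$ in its chain. Every task runs for $O(\log^* m)$ stages, and its state occupies $O(1)$ words.*

*Proof.* As long as the task meets no level above $t$, all its colours are less than $21(t+1)$. A sequence of such colours with no interior local maximum first decreases and then increases, so it has fewer than $42(t+1)$ terms. A local maximum away from the ends of the chain gives a cut.

The search therefore moves $O(t)$ positions in each direction, looks $O(t)$ positions further to compute colours, and ends. The rest of the task takes $O(t)$ stages. A longer task must meet a level above $t$ within distance $O(t)$, and Lemma 13 applies.

No joint is $\mathrm{tow}(t)$-steep once $\mathrm{tow}(t)>m+2$. This gives the bound on stages. The state contains $O(\log^*m)$ values $b^0_i$, each of $O(\log\log m)$ bits, and these fit in $O(1)$ words. ∎

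An *advance* is a successful CAS on a *task* field.

**Lemma 15.** *Consider a round with Version $X$. All but $O(1)$ of its calls to help contain an advance of the task of $X$, or of one other Version $Y$ that is fixed for the round. Throughout each such call that works on $Y$, the Version $X$ is attached to an Edge of $Y$, on the side opposite to $Y$.*

*Proof.* Once a call takes the branch work($X$), all later calls in the round do so. If a call finds that task done, then $x$ has been removed or $x$.cur has moved, so the round ends. Otherwise its CAS on the task succeeds or is preceded by another advance.

Now consider the calls that take the other branch, and let $e$ be the requested Edge. The first of them has read that $x$.del is true. A call that finds $X$ detached from $e$, or finds its mate no longer open, leaves a link of $X$ set. It is thus the last call of this kind. In all but the last two such calls, $X$ therefore stays attached with an open mate throughout.

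Consider the Records of $e$ that are current after the first refresh returns and in which $X$ has an open mate. If one has both mates open, it was installed after that refresh began, since otherwise the refresh would have replaced it. Whoever replaces it then sees the request of $X$ and performs a join. So only the last of these Records can have both mates open. A swing replacing the other end opens its mate, so all earlier ones have the same Version $Y$ at that end.

If a call reads a Record with both mates open, the next refresh ensures the join. Hence all but $O(1)$ calls run work($Y$). At most one of these finds the task done, because $Y$ is then no longer attached to $e$. ∎

For an anchor $a$ that loses, let size($a$) be the size of its operand in the $\oplus$ at which it loses. The result of that $\oplus$ is at least twice as large. By Lemma 9, size($a$) therefore at least doubles from one non-final iteration of recover to the next.

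*Proof of Theorem 1.* Linearizability is Lemma 10. Operations other than updates only read shared memory.

**Worst case.** Apply the lemmas to the execution up to the operation's last step. A round takes $O(\log^*m)$ steps, by Lemmas 14 and 15. An insertBefore has at most three rounds and a delete has $O(\log m)$, by Lemma 11. A call to recover takes $O(\log m)$ steps, by doubling. All other code takes $O(1)$ steps.

**Wait-freedom.** Consider an infinite execution. Each update has finitely many rounds, since ranks are less than $p$.

Each colour is computed in finitely many stages, by Lemma 13. Suppose a task passed infinitely many joints without finding a cut. None of the Versions passed could belong to an adopted Plan. Infinitely many Nodes would then have their *del* bits set and never be removed. Each of them would have a pending delete, which is impossible with $p$ processes. So tasks, and hence rounds, are finite.

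After recover reads $T$, each process builds at most two more Results with time at most $T$. Every non-final iteration uses a different Result with time at most $T$, so recover terminates.

**Counting advances.** Given a finite execution, extend it by letting its pending updates finish. This increases no value of $\dot c$. Every Node whose *del* bit is set has now been removed. So every Version that requested a joint belongs to a Plan whose left swing has occurred. Of any two consecutive joints, at least one is not a cut, and it lies within the block of such a Plan.

Say that the $i$th advance of a task has *height* $t$ if $Ct<i\le C(t+1)$. By Lemmas 11, 12 and 14, the number of advances of height $t$ is
$$O\big((t+1)\,m/\mathrm{tow}(t)\big).\tag{1}$$
In particular, there are $O(m)$ advances. Assign each call covered by Lemma 15 to an advance that it contains, of the task on which it works.

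**Successful updates.** These have $O(m)$ rounds in total, by Lemma 11. We may therefore disregard the unassigned calls and the last call of each round. Throughout any remaining call, the operation has not yet been linearized.

At any time, a Node has at most two such operations pending: the delete that set its *del* bit, and the insertBefore that set the request of its current stamp. An advance of $V$'s task receives calls only from operations at three Nodes, namely $V$'s Node and the Nodes attached opposite $V$ on its two Edges. So it receives at most six of these calls. Successful updates thus take $O(m)$ steps in total.

**Calls to help by other updates.** Let $k=\dot c(op)$. Charge a call to its advance if that advance has height $t\ge1$ and $k\le\mathrm{tow}(t-1)$. The operations charged to one advance are all pending when it occurs, and they use distinct cursors. So there are at most $\mathrm{tow}(t-1)$ of them. By (1), these charges total
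$$O\Big(m\sum_{t\ge1}(t+1)\,\mathrm{tow}(t-1)/\mathrm{tow}(t)\Big)=O(m).$$

Every other assigned call belongs to an advance of height at most $\log^*k$. So $O(\log^*k)$ calls remain in each round. This settles insertBefore.

A delete pays for its first round, its last round, and its rounds with Versions of rank at most $2\log k$. This costs $O(\log k\log^*k)$. In any other round, the Version has some rank $\rho>2\log k$, and the delete is pending when $x$.cur moves from it to a Version of rank $\rho+1$. Charge the remaining $O(\rho)$ calls of the round to that change of $x$.cur. Fewer than $2^{\rho/2}$ operations charge it, and Lemma 11 allows at most $m/2^\rho$ such changes. These charges also total $O(m)$.

**Calls to recover.** An operation pays for its last iteration and for its iterations with $\mathrm{size}(a)\le\dot c(op)^2$. By doubling, there are $O(\log\dot c(op))$ of these. Charge every other iteration to its anchor $a$.

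A cursor charges $a$ at most once. It was created before $a$ lost, and its charging iteration ends after $a$ lost. Hence, when the first iteration charged to $a$ ends, all cursors that ever charge $a$ are active. Their number is therefore less than $\sqrt{\mathrm{size}(a)}$.

Losing operands with sizes in $[2^j,2^{j+1})$ are disjoint, so there are $O(m/2^j)$ of them. The charges total $O\big(\sum_j m\,2^{-j/2}\big)=O(m)$. Distributing all the $O(m)$ terms over the updates gives the last column of the table.

**Shafiei's bound.** Instead charge each non-final iteration of recover to the swing it finds. That swing removed the cursor's item, and each cursor charges it at most once. A delete $op$ is linearized at the swing and can pay these charges, of which there are at most $\dot c(op)$. Moves and gets then pay $O(1)$, and each update pays $O(\dot c(op))$. ∎

## 7 The Lower Bound

The wake-up argument shows that, when many adjacent items are deleted concurrently, some process is slow. To make a constant fraction of the processes slow, we give each item a large crowd of deleters that cannot see one another.

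Assume that every operation takes at least one step. This can be arranged by adding one read per operation. Each process below follows a fixed sequence of operations.

A step *modifies* a location if it is a write, or a CAS that changes the value. A read or CAS *sees* the last earlier step that modified its location. A set of steps is *closed* if, with each step, it contains the earlier steps of the same process and the step seen, if any. By induction, a closed set of steps, taken in order, is an execution in which every step has its original response.

We maintain a set of *hidden* processes with two properties.

- **(H1)** No step of a hidden process is seen by another process.
- **(H2)** For each location, at most one hidden process has modified it since its last modification by a non-hidden process, or since the start if there is none. That process is its *owner*.

We may *erase* any hidden processes, deleting all their steps. We may also *reveal* them, so that they are no longer hidden. Both actions preserve (H1), (H2) and the responses of the remaining steps.

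**Lemma 16.** *For all $n$ and $s$ there is an $s'$ with the following property. Suppose the hidden processes form $n$ crowds of at least $s'$ processes each. Suppose some crowds are running, meaning that each of their members has a next step. We can erase some hidden processes, append a pass in which every remaining member of a running crowd takes one step, and reveal at most two processes per running crowd in total, so that:*

1. *(H1) and (H2) hold, and every crowd retains at least $s$ hidden members;*
2. *if a step of the pass sees another step of the pass, the latter sees no step of the pass.*

*Proof.* Let $q=2n(s+2n)(2n^2+n+1)$ and $s'=q(q+n)$. Keep $q$ members of each crowd. By the pigeonhole principle, we can choose them so that the members of each running crowd are poised either on one location, called *common*, or on distinct locations that are not common for any crowd.

Draw an arc from a running process to the owner of its location, if that is another process. If the location is not common, also draw arcs to the other running processes poised on it. Out-degrees are at most $n$. So fewer than $q/2$ processes have in-degree above $2n^2$, and we discard them. The remaining graph has degree at most $2n^2+n$. Greedily choose an independent set with $s+2n$ members from every crowd, and erase all other hidden processes.

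At each location, schedule the steps in this order:

1. the reads, and the CAS steps that would leave the present value unchanged;
2. the other CAS steps, of which the first succeeds and the rest fail;
3. the writes.

At each common location, reveal the process whose CAS changed the value and the last writer, where these exist.

A step of the pass now sees its own process's step, an earlier step of a non-hidden process, or a revealed CAS that itself sees no step of the pass. If a common location was modified, its last modifier is revealed. Every other location used in the pass is accessed by one process and has no other owner. ∎

*Proof of Theorem 2.* Let $n=3^T+1$. Take one non-hidden process, the *builder*, and $n$ crowds of hidden processes. Revealed processes take no further steps. The construction shrinks the crowds a number of times that depends only on $T$. We choose their initial size so that each always retains at least $nT$ members. This determines $p_T$.

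*Phase 1.* The builder creates a cursor. Then, for $i=1,\ldots,n$, it resets its cursor and inserts a new first item $x_i$, after which crowd $i$ runs createCursor for at most $T$ passes. Before each step of the builder, erase the owner of the location it accesses, if there is one.

After each pass in either phase, keep at least half of each crowd, so that either all or none of its members have finished the phase. A crowd runs until it finishes. It is *slow* if it is unfinished after $T$ passes. Stop the construction if a crowd is slow or if the builder has taken $nT^2$ steps. If Phase 1 ends without stopping, the members of crowd $i$ have cursors at $x_i$.

*Phase 2.* All crowds run together for at most $T$ passes. Each member performs delete, resetCursor and get.

We claim that some crowd is slow. Suppose not. Choose one member of each crowd, and let $P$ be the one whose delete returns last. A delete by crowd $i$ returns, with either true or invalidCursor, only after $x_i$ has been deleted. So only EOL remains when $P$ resets its cursor, and its get returns EOL.

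Define the *past* of a step in Phase 2 as the smallest closed set containing that step and all of Phase 1. We show by induction that the past of a step in pass $j$ contains Phase 2 steps of at most $3^j$ processes. The process itself and the past of its previous step account for at most $3^{j-1}$. The past of the step it sees accounts for at most $2\cdot3^{j-1}$, by part 2 of Lemma 16.

Since $n>3^T$, the past of $P$'s last step contains no Phase 2 step by any original member of some crowd $i$. This past is an execution. In it, $x_i$ is never deleted: a cursor of another crowd can reach $x_i$ before its delete takes effect only by becoming invalid. Yet $P$ resets its cursor and its get returns EOL. This contradicts linearizability and proves the claim.

The construction therefore stops. If a crowd is slow, keep $nT$ of its members and erase all other hidden processes. If the builder caused the stop, erase all hidden processes. In either case at least $nT^2$ steps remain.

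At most $4nT$ processes were revealed. Each process other than the builder invoked at most four operations, and the builder invoked at most $2n+1$. Hence
$$N\le4(nT+4nT)+2n+1\le23nT.$$
The execution has at least $NT/23$ steps, of which at most $N$ are the added reads. ∎

## 8 Conclusion

For deterministic implementations from reads, writes and CAS that support arbitrarily many processes, the amortized complexity of Shafiei's list lies between $\Omega(\log\dot c)$ and $O(\log\dot c\log^*\dot c)$. The non-constant cost can be confined to operations that report an invalid cursor or do not finish. Closing the $\log^*$ gap remains open.

Our implementation has larger constants than Shafiei's, and we have not analysed its space usage. Unlike hers, it has a variable shared by distant updates, namely the clock. The clock serves only to make recover terminate in infinite executions. Without it, all the step bounds of Theorem 1 still hold and the implementation is non-blocking.

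## References

[1] Y. Afek, D. Dauber and D. Touitou. Wait-free made fast. *STOC*, 1995.

[2] Y. Afek, M. Merritt, G. Taubenfeld and D. Touitou. Disentangling multi-object operations. *PODC*, 1997.

[3] J. H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing* 15, 2002.

[4] S. Asbell and E. Ruppert. A wait-free deque with polylogarithmic step complexity. *OPODIS*, 2023.

[5] H. Attiya and E. Dagan. Improved implementations of binary universal operations. *Journal of the ACM* 48, 2001.

[6] H. Attiya and A. Fouren. Poly-logarithmic adaptive algorithms require unconditional primitives. *OPODIS*, 2015.

[7] H. Attiya and E. Hillel. Built-in coloring for highly-concurrent doubly-linked lists. *DISC*, 2006.

[8] G. Barnes. A method for implementing lock-free shared-data structures. *SPAA*, 1993.

[9] N. Ben-David, G. E. Blelloch, P. Fatourou, E. Ruppert, Y. Sun and Y. Wei. Space and time bounded multiversion garbage collection. *DISC*, 2021. arXiv:2108.02775.

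[10] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.

[11] M. Greenwald. Two-handed emulation: how to build non-blocking implementations of complex data-structures using DCAS. *PODC*, 2002.

[12] M. Herlihy and J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS* 12, 1990.

[13] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, 1998.

[14] P. Jayanti. f-arrays: implementation and applications. *PODC*, 2002.

[15] S. V. Jayanti. Generalized wake-up (in Telugu). arXiv:2207.07561, 2022.

[16] S. V. Jayanti and R. E. Tarjan. Concurrent disjoint set union. *Distributed Computing* 34, 2021.

[17] A. Miller and A. Pelc. Fast deterministic rendezvous in labeled lines. arXiv:2311.12976, 2023.

[18] H. Naderibeni and E. Ruppert. A wait-free queue with polylogarithmic step complexity. *PODC*, 2023. arXiv:2305.07229.

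[19] N. Shafiei. Non-blocking doubly-linked lists with good amortized complexity. *OPODIS*, 2015. arXiv:1408.1935.

[20] H. Sundell and P. Tsigas. Lock-free deques and doubly linked lists. *Journal of Parallel and Distributed Computing* 68, 2008.
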